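# Multipath TCP with Coupled Gains: Fluid Balia with Equal RTTs Is Globally Stable on Two Paths and Can Oscillate on Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Walid, Hwang and Low proved global stability of a delay-free fluid model of multipath TCP when the gain on each route depends only on that route's rate. Their algorithm Balia violates this hypothesis. We extend the theorem to coupled gains under a one-sided storage condition that exploits the nonnegativity of prices. For smooth algorithms, a weak form of this condition is necessary for stability against all sources covered by the original theorem. We then study the fluid form of Balia, without the decrement cap and with equal round-trip times within each source. With at most two routes per Balia source, the equilibrium is unique and globally asymptotically stable from positive rates, on every network with a full-row-rank routing matrix. With three or more routes, Balia can oscillate periodically against a specially constructed source that meets all hypotheses of the original theorem.

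## I. Introduction

A multipath TCP (MP-TCP) connection spreads its traffic over several routes and couples their congestion windows, so that it competes fairly with single-path users. This coupling can destroy the utility maximization structure on which the stability theory of single-path TCP rests. In this paper we study which couplings still guarantee convergence from arbitrary initial conditions.

Early results on joint routing and rate control concern algorithms with an underlying utility function [2], [3], [4]. The Semicoupled and Max algorithms of [5] have none. Peng et al. [1] therefore replace concavity by a monotonicity condition. They prove global stability when the gains are *separable*, i.e., when the gain on a route depends on that route's rate alone [1, Theorem 3.3]. The same monotonicity argument has recently been applied to coded flows [6]. Balia, the algorithm proposed in [1], improves responsiveness by making the gain on a slow route grow with the rate of the fastest route. Only local stability is established for it in [1], and we know of no later global result.

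Our aim is to handle such gains. We use Willems' storage functions [7], which Wen and Arcak applied to congestion control [8], in their equilibrium-independent form [9]. If prices may take either sign, a storage function must have a prescribed gradient, and for Balia the prescribed vector field is not a gradient. Since prices are nonnegative, however, this equation can be relaxed to an inequality.

We make three contributions. First, we prove existence, uniqueness and global stability of the equilibrium under the relaxed condition, without assuming separable gains. Second, we prove a converse: a smooth algorithm that fails a weak form of the condition oscillates against some source covered by [1, Theorem 3.3]. Third, we determine exactly when the fluid form of Balia with equal round-trip times satisfies the condition. It does with one or two routes, and with no larger number.

Section II describes the model. Section III gives the stability theorem and its converse, and Section IV applies them to Balia. Section V concludes. The proofs are in the Appendices.

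## II. Multipath TCP model

Vector inequalities are componentwise, $t^+:=\max\{t,0\}$, and $\partial_r:=\partial/\partial x_r$.

### A. Fluid model

We use the model of [1]. There are finitely many links $l$, with capacities $c_l>0$, and finitely many sources $s$. A source is a finite set of routes $r$, and a route is a nonempty set of links. Let $H$ be the link-route incidence matrix. Rates $\mathbf x$ and link prices $\mathbf p$ determine link loads $\mathbf y=H\mathbf x$ and route prices $\mathbf q=H^T\mathbf p$. They evolve by

$$\dot x_r=k_r(\mathbf x_s)\,(\phi_r(\mathbf x_s)-q_r),\qquad r\in s,\tag{1}$$

$$\dot p_l=\gamma_l\,(y_l-c_l)^+_{p_l}.\tag{2}$$

Here $\mathbf x_s=(x_r,r\in s)$ and $\gamma_l>0$, and $(t)^+_p$ equals $t$ for $p>0$ and $t^+$ for $p=0$. The functions $K_s=(k_r,r\in s)$ and $\Phi_s=(\phi_r,r\in s)$ are positive and locally Lipschitz on the open orthant. Solutions are absolutely continuous, and exist locally by the theory of projected dynamical systems [10].

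An *equilibrium* is a pair $\mathbf x^*>0$, $\mathbf p^*\ge0$ with
$$\Phi(\mathbf x^*)=H^T\mathbf p^*,\qquad H\mathbf x^*\le\mathbf c,\qquad \mathbf p^{*T}(\mathbf c-H\mathbf x^*)=0.$$
It is *globally asymptotically stable* if it is Lyapunov stable and attracts every solution with $\mathbf x(0)>0$ and $\mathbf p(0)\ge0$.

### B. Existing MP-TCP algorithms

NewReno, EWTCP, Semicoupled and Max all have the separable gain $k_r=x_r^2/2$. By a *Balia source* we mean the member $(\beta,\eta,n)=(0.2,0.5,\infty)$ of the class in [1, Section IV-B], with a common round-trip time (RTT) $\tau_s$ on its routes:

$$k_r=\frac{x_r(x_r+\|\mathbf x_s\|_\infty)}4,\qquad \phi_r=\frac{2(4x_r+\|\mathbf x_s\|_\infty)}{5\tau_s^2\,x_r\|\mathbf x_s\|_1^2}.\tag{3}$$

A common RTT is also assumed in [1, Theorem 4.1]. Different sources may have different RTTs. With one route, (3) is NewReno.

## III. Structural properties

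### A. Summary

Conditions C1–C3 come from [1], with the continuity in C3 made explicit. Since [1] uses the labels C0–C5, we call the new condition C6.

- **C1:** For every $\mathbf p\ge0$ with $\mathbf q>0$, each source has a stationary rate vector. Its resulting load on link $l$ is nonincreasing in $p_l$ and vanishes as $p_l\to\infty$.
- **C2:** Each $\Phi_s$ is $C^1$, and its Jacobian has a negative definite symmetric part.
- **C3:** Each $\phi_r$ extends continuously to the closed orthant with values in $(0,\infty]$, and $\phi_r=\infty$ exactly when $x_r=0$. The matrix $H$ has full row rank.
- **C6:** For each $s$ and each $\mathbf x_s^*>0$ there is a $C^1$ function $V_s$ on the open orthant that vanishes at $\mathbf x_s^*$, is positive elsewhere, tends to $\infty$ as $\|\mathbf x_s\|\to\infty$, and satisfies

$$k_r\,\partial_rV_s\ \ge\ x_r-x_r^*\qquad(r\in s),\tag{4}$$

$$\sum_{r\in s}k_r\phi_r\,\partial_rV_s\ <\ (\mathbf x_s-\mathbf x_s^*)^T\Phi_s(\mathbf x_s^*)\qquad(\mathbf x_s\ne\mathbf x_s^*).\tag{5}$$

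Inequality (4) controls the source at very high prices, and (5) controls it at zero prices. Neither involves the network.

Call a source *separable* if it satisfies C2 and the first part of C3, and $k_r=k_r(x_r)$ with $\int^\infty t\,dt/k_r(t)=\infty$. This growth condition is what makes the Lyapunov function of [1] radially unbounded. A separable source satisfies C6 with
$$V_s=\sum_{r\in s}\int_{x_r^*}^{x_r}\frac{t-x_r^*}{k_r(t)}\,dt .$$
Indeed, (4) is then an equality and (5) is the strict monotonicity implied by C2.

**Table I. Sources and condition C6**

| Source | Separable gain | C6 | Theorem |
|---|---|---|---|
| Separable, e.g., NewReno, EWTCP | Yes | Yes | 3.1 |
| Balia, two routes | No | Yes | 4.1 |
| Balia, three or more routes | No | No | 4.2 |

### B. Existence, uniqueness and stability of equilibrium

**Theorem 3.1 (stability).** *Under C3 and C6, the system (1)–(2) has exactly one equilibrium, and it is globally asymptotically stable.*

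For separable sources this recovers [1, Theorem 3.3], and C1 is no longer needed.

### C. Oscillation

An *active cycle* of a source is a positive, periodic, $C^\infty$ pair $(\mathbf x_s(t),\mathbf q_s(t))$ that satisfies (1) and
$$\oint\tilde{\mathbf x}_s^T\tilde{\mathbf q}_s\,dt>0.$$
A tilde denotes deviation from the time average. On an active cycle, rates and prices are thus positively correlated.

**Theorem 3.2 (oscillation).**

1. *Suppose a source has an active cycle. Then there is a network, with $H$ of full row rank, consisting of this source and one separable source satisfying C1–C3, in which (1)–(2) has a nonconstant periodic solution.*
2. *Suppose $K_s$ and $\Phi_s$ are $C^\infty$ and the source has no active cycle. Then for each $\mathbf x_s^*>0$ some locally Lipschitz $V_s$ satisfies (4) and the nonstrict form of (5) almost everywhere.*

Hence the inequalities in C6 are, in weak form, necessary for a smooth algorithm to be stable alongside all separable sources. Part 2 adapts the required-supply construction of [7], [11]. Part 1 is in the spirit of converse passivity theorems such as [12]. Here the destabilizing environment must itself be built from links (2) and a monotone source (1).

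## IV. Implications for Balia

### A. Two routes

**Theorem 4.1 (two routes).** *A Balia source (3) with two routes satisfies C6. Consequently, suppose $H$ has full row rank and every source is either separable or a Balia source with at most two routes. Then (1)–(2) has a unique equilibrium, which is globally asymptotically stable.*

The number of sources, the capacities and the link gains are arbitrary. The slack in (4) is essential, because the field $((x_r-x_r^*)/k_r)_r$ has nonzero curl. The proof cancels this curl with a nonnegative correction that is small enough to preserve (5).

### B. Three or more routes

**Theorem 4.2 (three or more routes).** *For every $m\ge3$, a Balia source (3) with $m$ routes has an active cycle. It therefore oscillates periodically in a network as in Theorem 3.2, and it fails C6.*

The number two in Theorem 4.1 is therefore sharp. By [1, Theorem 4.1], Balia has the monotonicity required by C2 for up to eight routes, apart from the kinks of the maximum norm. So monotonicity alone does not give global stability once the gains are coupled.

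The competing source in Theorem 4.2 is built for the purpose and is not a deployed protocol. The theorem does not decide stability when all sources run Balia and some use three or more routes. Neither theorem covers unequal RTTs within a Balia source, feedback delay, or the capped decrement used in the implementation in [1].

## V. Conclusion

Nonnegativity of prices allows the global stability theory of MP-TCP to include coupled gains. For the fluid form of Balia with equal RTTs, stability alongside arbitrary separable sources holds with two routes and fails with three or more. Unequal RTTs, and networks consisting only of Balia sources with more routes, remain open.

## References

[1] Q. Peng, A. Walid, J. Hwang and S. H. Low, "Multipath TCP: Analysis, design, and implementation," *IEEE/ACM Trans. Netw.*, vol. 24, 2016; arXiv:1308.3119.

[2] T. Voice, "A global stability result for primal-dual congestion control algorithms with routing," *Comput. Commun. Rev.*, vol. 34, 2004.

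[3] F. Kelly and T. Voice, "Stability of end-to-end algorithms for joint routing and rate control," *Comput. Commun. Rev.*, vol. 35, 2005.

[4] H. Han, S. Shakkottai, C. V. Hollot, R. Srikant and D. Towsley, "Multi-path TCP: A joint congestion control and routing scheme to exploit path diversity in the Internet," *IEEE/ACM Trans. Netw.*, vol. 14, 2006.

[5] D. Wischik, C. Raiciu, A. Greenhalgh and M. Handley, "Design, implementation and evaluation of congestion control for multipath TCP," *Proc. NSDI*, 2011.

[6] X. Cai, Y. Chen, S. Yang and X. Shi, "Non-conserved flow control for erasure coding-based network communications," arXiv:2612.07062.

[7] J. C. Willems, "Dissipative dynamical systems, Part I," *Arch. Rational Mech. Anal.*, vol. 45, 1972.

[8] J. T. Wen and M. Arcak, "A unifying passivity framework for network flow control," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[9] G. H. Hines, M. Arcak and A. K. Packard, "Equilibrium-independent passivity: A new definition and numerical certification," *Automatica*, vol. 47, 2011.

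[10] P. Dupuis and A. Nagurney, "Dynamical systems and variational inequalities," *Ann. Oper. Res.*, vol. 44, 1993.

[11] D. J. Hill and P. J. Moylan, "Dissipative dynamical systems: Basic input-output and state properties," *J. Franklin Inst.*, vol. 309, 1980.

[12] S. Z. Khong and A. van der Schaft, "The converse of the passivity and small-gain theorems for input-output maps," arXiv:1707.00148.

[13] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations," *Acta Math.*, vol. 115, 1966.

## Appendix A. Proof of Theorem 3.1 (stability)

Symbols introduced in an appendix are local to it.

*Existence.* Choose $\epsilon_0>0$ with $2\epsilon_0H\mathbf 1\le\mathbf c$. For $0<\epsilon<\epsilon_0$, the map $\Phi$ is continuous on the nonempty compact convex set $\{\mathbf x\ge\epsilon\mathbf 1,\ H\mathbf x\le\mathbf c\}$. By [13], this set contains a point $\mathbf x$ with $\Phi(\mathbf x)^T(\mathbf x'-\mathbf x)\le0$ for all $\mathbf x'$ in the set. In particular,
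$$\sum_r\phi_r(\mathbf x)(2\epsilon_0-x_r)\le0.$$
By C3, the terms with $x_r\ge\epsilon_0$ are bounded independently of $\epsilon$. Every other term is at least $\epsilon_0\phi_r$. Hence all $\phi_r(\mathbf x)$ are bounded, and C3 gives $\mathbf x\ge\epsilon_1\mathbf 1$ with $\epsilon_1>0$ independent of $\epsilon$. For $\epsilon<\epsilon_1$ the lower constraints are inactive, and linear programming duality supplies equilibrium prices.

*Convergence.* Fix an equilibrium and let $\delta$ denote deviations from it. Let $h_s$ be the right side of (5) minus the left side. Since $\mathbf q\ge0$, (4) gives
$$\dot V_s=\delta\mathbf x_s^T\mathbf q_s^*-h_s-\sum_{r\in s}q_rk_r\partial_rV_s\le-h_s-\delta\mathbf x_s^T\delta\mathbf q_s.$$
As in [1], $\delta p_l\,\dot p_l/\gamma_l\le\delta p_l(y_l-c_l)\le\delta p_l\,\delta y_l$. Therefore
$$W:=\sum_sV_s+\sum_l\frac{\delta p_l^2}{2\gamma_l}\qquad\text{satisfies}\qquad\dot W\le-\sum_sh_s\le0.$$
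This proves Lyapunov stability and bounds $\mathbf x$ and $\mathbf p$. By C3, $\dot x_r>0$ whenever $x_r$ is small enough. So $\mathbf x$ stays in a compact subset of the open orthant, and the solution is global and Lipschitz.

The function $\sum_sh_s(\mathbf x_s(t))$ is integrable and uniformly continuous, so it tends to zero. Thus $\mathbf x\to\mathbf x^*$. As $\dot{\mathbf x}$ is uniformly continuous, Barbalat's lemma gives $\dot{\mathbf x}\to0$. Hence $H^T\mathbf p\to H^T\mathbf p^*$, and $\mathbf p\to\mathbf p^*$ by the rank condition. Global attraction implies uniqueness. ∎

## Appendix B. Proof of Theorem 3.2 (oscillation)

### A. Proof of part 1

Choose the time unit so that the period is $2\pi$, and let $\langle f,g\rangle$ be the time average of $fg$. Put
$$\mathbf e(t)=\sqrt2(\cos t,\sin t,\cos2t,\sin2t,\dots).$$
To zero-mean trigonometric polynomials $f=\hat f^T\mathbf e$ and $g=\hat g^T\mathbf e$, associate the quadratic form $Q_{f,g}(\mathbf h)=(\hat f^T\mathbf h)(\hat g^T\mathbf h)$. Its trace is $\langle f,g\rangle$. Let $I_j=h_{2j-1}^2+h_{2j}^2$. Call $(f,g)$ *lossless* if $g=(\lambda+\mu f)\dot f$ for constants with $\lambda+\mu f(t)>0$ for all $t$.

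**Lemma B.1.** *Every traceless quadratic form in finitely many coordinates is a finite sum of forms $Q_{f,g}$ of lossless pairs.*

*Proof.* Let $\mathcal C$ be the cone of such sums. Time shifts act orthogonally on the forms involving any fixed number of harmonics. Their generator $\partial$ is skew, has kernel $\operatorname{span}\{I_j\}$, and satisfies $\partial Q_{f,f}=2Q_{f,\dot f}$.

Any form becomes a sum of squares after adding a large multiple of $\sum_jI_j$. Applying $\partial$ shows that $\operatorname{range}\partial\subset\mathcal C$. For large $\lambda$ it follows that
$$\pm Q_{f,f\dot f}=Q_{f,(\lambda\pm f)\dot f}-\lambda Q_{f,\dot f}\in\mathcal C.$$
So $\mathcal C$ is a linear space of traceless forms.

Take $f=\sum_{i\le j}\sin it$ with $j\ge2$. Modulo $\operatorname{range}\partial$, the form $Q_{f,f\dot f}$ is a combination of $I_1,\dots,I_j$. The coefficient of $I_j$ is a positive multiple of $\langle\sin jt,f\dot f\rangle=j(j-1)/8$. By induction, every form equals a multiple of $I_1$ modulo $\mathcal C$. For a traceless form this multiple is zero. ∎

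*Step 1: waveforms of the second source.* Let the given source have $m$ routes. For $r\le m$, put
$$f_r=\dot q_r-\tilde x_r,\qquad g_r=\tilde q_r+\dot f_r.$$
Then $\sum_r\langle f_r,g_r\rangle=-\sum_r\langle\tilde x_r,\tilde q_r\rangle<0$. Choose $\sigma\in(0,1)$ with
$$\sum_r\big[\langle f_r,g_r\rangle+\sigma\langle f_r,f_r\rangle+\sigma\langle g_r,g_r\rangle\big]+2\sigma<0.$$
This inequality persists for the Fourier truncations $f_r^J,g_r^J$ when $J$ is large. Hence, for some $\sigma'>\sigma$, the form
$$\sum_r\big[Q_{f_r^J,g_r^J}+\sigma Q_{f_r^J,f_r^J}+\sigma Q_{g_r^J,g_r^J}\big]+\sigma'I_1$$
is traceless. By Lemma B.1, it is cancelled by finitely many lossless pairs $(f_i,g_i)$, $i>m$. Truncate $\mathbf e$ to a finite vector that contains every harmonic in these polynomials.

A smooth periodic function $w(t)$ can be written as $w^\sharp(\mathbf e(t))$, where $w^\sharp$ is smooth, depends only on $(e_1,e_2)$, and has gradient $O(\|w\|_{C^1})$. To do so, evaluate $w$ at the polar angle and multiply by a fixed radial cutoff. Applying this to the Fourier remainders gives
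$$\mathbf f(t)=F(\mathbf e(t)),\quad \mathbf g(t)=G(\mathbf e(t)),\qquad F=A\mathbf e+\rho,\quad G=B\mathbf e+\rho'.$$
Here $\rho,\rho'$ depend only on $(e_1,e_2)$ and vanish beyond the first $m$ rows. For large $J$ their Jacobians have norm at most $\sigma/3$. If $A_0,B_0$ are the first $m$ rows of $A,B$, the cancellation gives

$$(A\mathbf h)^TB\mathbf h\le-\sigma\big(|A_0\mathbf h|^2+|B_0\mathbf h|^2+I_1\big).\tag{6}$$

*Step 2: a monotone map.* Write $\dot{\mathbf e}=W\mathbf e$ with $W$ skew, and define
$$\Psi(\mathbf e,\mathbf v)=\Big(W\mathbf e-(B-A)^T(\mathbf v-F(\mathbf e)),\ \ G(\mathbf e)-(\mathbf v-F(\mathbf e))\Big).$$
For a direction $(\mathbf h,\mathbf h')$, let $\mathbf r=D\rho\,\mathbf h$, $\mathbf r'=D\rho'\mathbf h$ and $\mathbf d=\mathbf h'-A\mathbf h-\mathbf r$. The quadratic form of $D\Psi$ equals
$$-|\mathbf d|^2+\mathbf d^T(\mathbf r'-\mathbf r)+(A\mathbf h+\mathbf r)^T(B\mathbf h+\mathbf r').$$
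By (6) and Young's inequality, it is at most $-\frac12|\mathbf d|^2-\frac\sigma2I_1$.

Let $\mathbf z(t)=(\mathbf e(t),\mathbf f(t))$, and let $\boldsymbol\pi(t)$ be a periodic antiderivative of $\mathbf z$. We modify $\Psi$ twice.

First add $-\epsilon(\mathbf e-\mathbf e^\sharp(\mathbf e))$ to its first block. This vanishes on $\mathbf z(t)$ and adds at most $-\frac\epsilon2|\mathbf h|^2+O(\epsilon)I_1$ to the form. For small $\epsilon$ the form becomes uniformly negative definite. Then add $\gamma\boldsymbol\pi^\sharp$, with $\gamma>0$ small enough to preserve this property.

The modified map satisfies

$$\Psi_i(\mathbf z(t))=\dot z_i/\kappa_i(z_i)+\gamma\pi_i+\begin{cases}\tilde q_r&\text{if $z_i$ is the coordinate $f_r$, }r\le m,\\0&\text{otherwise.}\end{cases}\tag{7}$$

Here $\kappa_i=1/(\lambda_i+\mu_iz_i)$ for the lossless pairs, and $\kappa_i=1$ for all other coordinates. Extend each $\kappa_i$ from the range of $z_i(t)$ to a smooth, positive, bounded function.

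*Step 3: the second source.* Choose $c$ so that $\mathbf u(t)=\mathbf z(t)+c\mathbf 1>0$. Let $\chi:(0,\infty)\to[0,1]$ be smooth, compactly supported, and equal to $1$ on an interval containing all $u_i(t)$. Put $\Pi(\mathbf u)=\prod_i\chi(u_i)$ and $\varphi(u)=\int_u^\infty\chi'(t)^2dt$. On that interval $\varphi$ is a constant $\varphi_0>0$. Define
$$k_i=\kappa_i(u_i-c),\qquad\phi_i=M\varphi(u_i)+\frac{\epsilon'}{u_i}+\Pi^2\Theta_i,\qquad\Theta_i=\Psi_i(\mathbf u-c\mathbf 1)-\frac{\epsilon'}{u_i}.$$
For small $\epsilon'>0$ there is $\alpha>0$ with $\mathbf h^TD\Theta\,\mathbf h\le-\alpha|\mathbf h|^2$ on the support of $\Pi$. Moreover,
$$2\Pi(\nabla\Pi^T\mathbf h)(\Theta^T\mathbf h)\le\alpha\Pi^2|\mathbf h|^2+O(1)\sum_i\chi'(u_i)^2h_i^2.$$
So C2 holds for large $M$. By Cauchy–Schwarz, $\Pi^2\le\chi(u_i)^2=O(\varphi(u_i))$. Hence $\phi_i>0$ for large $M$, and the first part of C3 follows.

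Outside a compact set, $\Phi$ agrees with a coordinatewise homeomorphism of the open orthant. It is thus a proper local diffeomorphism of the orthant, and so it is onto. Together with C2 and the bound $\phi_i\le O(1)+\epsilon'/u_i$, this gives C1.

*Step 4: the network.* For $r\le m$, let route $r$ of the given source share a link with the new route $f_r$. Give this link gain $1$ and capacity $\langle x_r,1\rangle+c$. Its excess load is $\tilde x_r+f_r=\dot q_r$, so $q_r(t)$ solves (2).

Give every new route $i$ a private link with capacity $c$ and gain $\gamma$. Let its price be $M\varphi_0+\gamma\pi_i(t)$, reduced by $\langle q_r,1\rangle$ if the route is $f_r$ with $r\le m$. For large $M$ these prices are positive and solve (2). By (7), $\mathbf u(t)$ solves (1). Finally, $H$ is square and triangular with unit diagonal. ∎

### B. Proof of part 2

Drop the index $s$ and put $\mathbf q^*=\Phi(\mathbf x^*)$. Call a positive piecewise linear path *admissible* if $\dot x_r<k_r\phi_r$ on each closed piece. It defines prices $q_r=\phi_r-\dot x_r/k_r>0$ and a cost
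$$J=-\int(\mathbf x-\mathbf x^*)^T(\mathbf q-\mathbf q^*)\,dt.$$

Suppose an admissible loop through $\mathbf x^*$ has $J<0$. Append a rest of length $t_0$ at $\mathbf x^*$. Then $\oint\tilde{\mathbf x}^T\tilde{\mathbf q}\,dt=-J+O(1/t_0)$, which is positive for large $t_0$. Mollifying $\mathbf x$ gives an active cycle. So all such loops have $J\ge0$.

Let $V(\mathbf x)$ be the infimum of the costs of admissible paths from $\mathbf x^*$ to $\mathbf x$. Any two points are joined by a slowly traversed segment, at a cost locally bounded by a multiple of its length. Hence $V$ is finite and locally Lipschitz. At a point of differentiability, appending a short segment gives
$$\sum_rk_r(\phi_r-q_r)\partial_rV\le-(\mathbf x-\mathbf x^*)^T(\mathbf q-\mathbf q^*)\qquad\text{for all }\mathbf q>0.$$
Letting $q_r\to\infty$ gives (4). Letting $\mathbf q\to0$ gives the nonstrict form of (5). ∎

## Appendix C. Proof of Theorem 4.1 (two routes)

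Balia satisfies the first part of C3, so by Theorem 3.1 it suffices to prove C6.

Condition C6 is unaffected by constant factors in $K_s$ and $\Phi_s$. By homogeneity and symmetry we may take $\mathbf x^*=(a,b)$ with $a+b=1$ and $a\ge b$. Write $\mathbf x=(y,z)$ and
$$X=y+z,\quad S=X-1,\quad T=-S,\quad g=a-b,\quad u=z-b,\quad v=a-y,\quad\zeta=u/z.$$
Then $S=u-v$, and we may take
$$k_r=x_r\max\{x_r,X/2\},\qquad\phi_r=X^{-2}\Big(1+\tfrac15(X/x_r-2)^+\Big).$$
In terms of the share $t=x_r/X$, the product $f_r:=k_r\phi_r$ is $(1+3t)/10$ for $t\le\frac12$ and $t^2$ for $t\ge\frac12$. Thus $k_r$ is nondecreasing, and $f_r$ is nonincreasing, in the rate of the other route.

### A. Construction of the storage function

Let $\omega_r=(x_r-x_r^*)/k_r$. Consider the quadrants $Q_+=\{u,v\ge0\}$ and $Q_-=\{u,v\le0\}$. In each, let $i$ be the route above its equilibrium rate and $j$ the route below it. Off the diagonal,
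$$\partial_i\omega_j-\partial_j\omega_i=\varrho:=\frac{2|x_r-x_r^*|}{x_rX^2},$$
where $r$ is the route with the smaller rate.

Set $e=\frac15$ on $Q_-$ and $e=\max\{\frac14,\frac57g\}$ on $Q_+$. Define
$$\Delta=\begin{cases}S+e\zeta,&z\le y,\\ S-\frac b5(1/y-2)^+,&y<z.\end{cases}$$
Each formula is strictly increasing in $y$ and in $z$. Holding the other coordinate fixed, put
$$E_i=\int_0^{x_j}\varrho\,1_{\Delta>0}\,dx_j',\qquad E_j=\int_{x_i}^\infty\varrho\,1_{\Delta\le0}\,dx_i',\qquad\nu_r=\omega_r+E_r.$$

Locally uniformly, the integrands are bounded and compactly supported, with finitely many discontinuities on each line. So the $E_r\ge0$ are continuous. By Fubini's theorem, $\nu$ has zero circulation around every axis-parallel rectangle in $Q_\pm$.

Apart from $\mathbf x^*$, we have $\Delta>0$ on the edge $x_j=x_j^*$ and $\Delta<0$ on the edge $x_i=x_i^*$. Hence $\nu_r=0$ wherever $x_r=x_r^*$. On the other two quadrants define
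$$\nu(y,z)=(\nu_1(y,b),\ \nu_2(a,z)).$$
The resulting field is continuous and has zero circulation around all axis-parallel rectangles. It is therefore the gradient of a $C^1$ function $V$ with $V(\mathbf x^*)=0$.

On $Q_\pm$, (4) holds by construction. Inequality (5) there is equivalent to $P<G$, where $P=5X^2(f_1E_1+f_2E_2)$ and

$$G=5(X+1)S^2+\frac{X^2ug}b+\begin{cases}-\zeta(y-z),&z\le y,\\v(z-y)/y,&y\le z.\end{cases}\tag{8}$$

**Lemma C.1.** *$P<G$ on $(Q_+\cup Q_-)\setminus\{\mathbf x^*\}$.*

We first deduce C6. Let $\mathbf x\ge\mathbf x^*$ or $\mathbf x\le\mathbf x^*$. Monotonicity of $k_2$ gives
$$\nu_2(a,z)\ge u/k_2(a,z)\ge u/k_2(y,z).$$
For $u\ne0$, the lemma gives $f_2(a,z)\nu_2(a,z)<u\,\phi_2(\mathbf x^*)$. These two inequalities show that $\nu_2(a,z)$ has the sign of $u$. Monotonicity of $f_2$ then gives
$$f_2(y,z)\nu_2(a,z)\le f_2(a,z)\nu_2(a,z)<u\,\phi_2(\mathbf x^*).$$
The same argument applies to route 1, so (4) and (5) hold everywhere.

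The signs of the $\nu_r$ show that $V>0$ on $\{\mathbf x\le\mathbf x^*\}\setminus\{\mathbf x^*\}$. If $D=\max_r(x_r-x_r^*)>0$, integrate (4) along the segment from $\min\{\mathbf x,\mathbf x^*\}$ to $\mathbf x$, using $k_r\le\|\mathbf x\|_\infty^2$. This gives $V\ge\int_0^Dt(1+t)^{-2}dt$. So $V$ is positive and radially unbounded, and C6 holds.

### B. Preliminary estimates

Suppose $z\le y$, and let
$$P_0=\zeta(X+3z)\Big(\frac X{1-e\zeta}-1\Big).$$
Expanding (8) gives

$$G-P_0=5(X+1)S^2-(2X+5)uS+X\Omega u^2,\qquad\Omega=\frac{(1-e)X-3eb}{b((1-e)z+eb)}.\tag{9}$$

We also have $G=5(X+1)S^2-2(X+1)uS+X(1-b/z)(Xz/b-1)$. By the AM–GM inequality, the last term is at least $-X(\sqrt X-1)^2$. Hence

$$G\ge\big(5(X+1)-\tfrac14\max\{X,1\}\big)S^2\qquad\text{if }uS\le0.\tag{10}$$

On $Q_+$ the constant $e$ satisfies

$$1-e-3eb\ge\tfrac34b,\qquad(1-e)^2>3eb,\qquad a\le2.7e.\tag{11}$$

The first two are immediate for $e=\frac14$. For $e=\frac57g$ they read $120b^2-41b+8\ge0$ and $310b^2-65b+4>0$, and both discriminants are negative. The third follows from $2a=1+g\le4e+1.4e$.

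At a point of $Q_+$ with $z\le y$, let $P_1$ be the part of $P$ that comes from integration points on the same side of the diagonal. If $\Delta>0$, direct integration and (11) give

$$P_1\le P_0,\qquad\Omega>0,\tag{12}$$

the latter because $X>1-e$.

If $\Delta\le0$, let $\bar z$ be the largest point of $[z,y]$ with $\Delta(y,\bar z)\le0$. Let $\bar X,\bar\zeta$ be the values of $X,\zeta$ there. Since $y/X\le a$,

$$P_1\le\frac{10y^2\bar\zeta(\bar z-z)}{X\bar X}\le\frac{10ay\bar\zeta(\bar z-z)}{\bar X},\qquad e\bar\zeta\le1-\bar X.\tag{13}$$

### C. Proof of Lemma C.1

Throughout, $\mathbf x\ne\mathbf x^*$.

**Case 1: $Q_-$.** Here $z\le b\le y$ and $e=\frac15$.

Suppose $\Delta\le0$. Then $P=P_0$ and
$$\Omega=\frac{4X-3b}{b(4z+b)}\ge\frac1b\ge2.$$
If $S\ge0$, (9) is positive. Otherwise $0<T\le|u|<\frac12$. For $X\ge\frac23$, the form (9) is positive definite because $(2X+5)^2<40X(X+1)$. For $X<\frac23$, it is at least $5T(1-X^2-|u|)>0$.

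Suppose $\Delta>0$. Let $\hat z<z$ solve $\Delta(y,\hat z)=0$, and put $N=b/\hat z-1$ and $\rho=(z-\hat z)/N$. Then $\rho\le\hat z$ and $S=N(\rho+\frac15)>0$. Therefore
$$P\le\frac{10y^2N(z-\hat z)}{X(y+\hat z)}\le10S^2\,\frac{\rho(1-\rho/X)^2}{(\rho+1/5)^2}.$$
The right side decreases on $\frac15\le\rho\le\frac12$, so we may assume $\rho\le\frac15$. Then $(1-\rho/X)^2\le1-\lambda\rho$ with $\lambda=1.8/X$. By AM–GM, $(\rho+e)^2\ge4e(1+\lambda e)\rho(1-\lambda\rho)$. Hence
$$P\le\frac{12.5X}{X+0.36}S^2<(4.75X+5)S^2\le G.$$
The middle step is $4.75X^2-5.79X+1.8>0$, and the last is (10).

The remaining cases lie in $Q_+$.

**Case 2: $z\le\frac12\le y$.** No point across the diagonal contributes, so $P=P_1$.

Suppose $\Delta>0$. If $S\le0$, then (9) and (12) suffice. If $S>0$, then (11) gives $\Omega\ge\frac32$, and (9) is positive definite because $(2X+5)^2<30X(X+1)$.

Suppose $\Delta\le0$. Then $T>0$ and $T\ge(\bar z-z)+e\bar\zeta$. By (13), (11) and (10),
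$$P\le\frac{10aT^2}{4e}\le6.75\,T^2<7.25\,T^2\le G.$$

**Case 3: $z\le y<\frac12$.** Put $h=y-z$ and $L=y+b(1-2y)/5$. Then $T-h=1-2y>0$ and $v=u+T$. Points across the diagonal contribute
$$P-P_1=5v(1-2y^2/L)\le(5+2b)\,v\,(T-h).$$
If $\Delta>0$, then (9) and (12) give
$$G-P\ge(5X-2b)T^2+2(X-b)uT>0.$$

Suppose $\Delta\le0$, and let $t=\bar z/\bar X\le\frac12$. Since $\bar z-z\le h\bar z/y$, (13) gives $P_1+\zeta h\le(10at+1)\bar\zeta h$. Since $1-\bar X\ge\bar\zeta\max\{e,1-\bar X\}$,
$$v=1-\bar X+\bar\zeta t\bar X\ge\bar\zeta\,(e+(1-e)t).$$
The inequality $10at+1\le7(e+(1-e)t)$ holds at $t=0$, and it holds at $t=\frac12$ because $e\ge\frac57g$. Therefore $P_1+\zeta h\le7vh$. With $B=2bT+2ah$ we obtain
$$G-P\ge T(5XT-B)+u\,(X^2g/b-B-5T).$$

Let $\kappa=2u+h=X-2b$. Then $g=T+\kappa$ and $X^2/b\ge4(X-b)=2(X+\kappa)$. Hence
$$X^2g/b-B\ge XT+4u+2\kappa^2+\kappa T+2bh\ge XT+4u+h,$$
where we used $\kappa\ge h$ and $\kappa+T+2b=1$. Thus

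$$G-P\ge T(5XT-B)-(5-X)uT+4u^2+uh.\tag{14}$$

If $T>\frac49$, use $B\le2X-4u$ and $u\le X/2$. The right side of (14) is then at least $XT(4.5T-2)>0$.

If $T\le\frac49$, use $B\le X(T-h)+2h$. The resulting bound is affine in $h\in[0,T]$, with endpoint values
$$4XT^2-(5-X)uT+4u^2\qquad\text{and}\qquad(5X-2)T^2-(4-X)uT+4u^2.$$
Both forms are positive definite for $\frac59\le X\le1$.

**Case 4: $y<z$ and $\Delta\le0$.** Then $y<\frac12$. With $L$ as in Case 3,
$$P=\frac vy(X+3y)\Big(1-\frac{Xy}L\Big).$$
The identity $X+3y-5L=u-gy$ gives
$$G-P=5XT^2-5uT+v\,\frac{X(u-gy)}L+\frac{X^2ug}b.$$
We claim that $X(u-gy)/L\ge2u-gX$. If $u\le gy$, this follows from $L\ge y$ and $X\ge2y$. If $u\ge gy$, the identity gives $5L\le X+3y\le\frac52X$, and the claim again follows. Since $v=u+T\ge0$ and $X\ge b$,

$$G-P\ge5XT^2-3uT+2u^2-gXT.\tag{15}$$

This is positive if $T\le0$. For $T>0$, note that $g=2u+T-(z-y)\le\min\{1,2u+T\}$. There are three ranges.

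- If $X>\frac12$, the bound (15) is at least $4XT^2-(3+2X)uT+2u^2$. Its discriminant is $(2X-1)(2X-9)<0$.
- If $\frac37\le X\le\frac12$, then $XT(5T-1)\ge\frac97T^2>\frac98T^2\ge3uT-2u^2$.
- If $X\le\frac37$, then $u\le X\le\frac34T$. Replacing $u$ by $X$ and $g$ by $1$ can only decrease (15), and gives $X(5T^2-6T+2)>0$.

**Case 5: $y<z$ and $\Delta>0$.** Here $S>0$ and $u=v+S$. Let
$$\Gamma=7.8+6g+4g^2/b=4/b-2.2+4b.$$
We show that $P\le\Gamma uS<G$.

Let $\hat y$ solve $\Delta(\hat y,z)=0$. Then
$$P=\int_{\hat y}^yI(s)\,ds,\qquad I(s)=\frac{10z^2(a-s)}{s(s+z)^2}.$$
Since $\Delta\le S$, it suffices for the upper bound to prove $I(s)\le\Gamma u\,\partial_s\Delta(s,z)$.

For $s>\frac12$ we have $\partial_s\Delta=1$ and $(a-s)/s\le g\le u/z$. So $I\le10uz/(z+\frac12)^2\le5u$.

For $s<\frac12$, let $w=a-s$ and $r=s/(1-s)$. On the path of integration,
$$u-w=s+z-1\ge\frac{b(1-2s)}{5s},\qquad w\le a(1-s),\qquad\frac uz\ge\frac w{1-s}.$$
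Therefore
$$\frac{(s+z)^2u}{z^2w}\ge\frac uw+\frac{2su}{zw}\ge1+\frac b{5a}\Big(\frac1r-r\Big)+2r\ge1+\frac65\sqrt{\frac ba}\ge1+2.4b.$$
Also $s\,\partial_s\Delta=s+b/(5s)\ge2\sqrt{b/5}$. It remains to check that $(1+2.4b)\,b\Gamma\ge5\sqrt{5b}$. Using $b^2\le b/2$ and $b^3\ge b/3-2/27$,
$$(1+2.4b)\,b\Gamma=4+7.4b-1.28b^2+9.6b^3\ge3.28+9.96b>\tfrac{25}8+10b\ge5\sqrt{5b}.$$
This proves $P\le\Gamma uS$.

For the lower bound on $G$, the relations $1/b=2+g/b$ and $X^2\ge4S$ give

$$X^2ug/b\ge4uSg^2/b+2ug(1+S)^2.\tag{16}$$

Moreover $v(z-y)/y\ge2v(z-y)-\theta gS$, where $\theta=0$ if $y\le\frac12$ and $\theta=\frac14$ otherwise. In the latter case we used $z-y\le S$ and $v(2y-1)=v(g-2v)\le g/8$. Since $z-y=u+v-g$,
$$G-\Gamma uS\ge\big(2.2S^2-5.8vS+4v^2\big)+2gS\big(1-u(1-S)-\theta/2\big).$$
The first bracket is positive definite. The second is nonnegative, because $u(1-S)\le(1+v)^2/4$, with $v<1$ always and $v<\frac12$ when $y>\frac12$.

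**Case 6: $\frac12<z\le y$.** Put $h=y-z<z$. Here $E_1=0$ and
$$E_2=E_2(z,z)+2\zeta\Big(\frac1{2z}-\frac1X\Big).$$
Case 5 and continuity give $5z^2E_2(z,z)\le\Gamma u(2z-1)$. Also $5X^2f_2=X(X+3z)/2\le5z^2(1+0.8h/z)$. Hence
$$P+\zeta h\le\Gamma u(2z-1)+uh\big[0.8\Gamma(2-1/z)+4/z\big]\le uS\max\{\Gamma,\ 8,\ 0.8\Gamma+4\}.$$
Since $\Gamma=7.8+2g+4ga/b$ and $g(2-a/b)\le\frac13$, this maximum is at most $10.6+4ga/b$.

On the other hand, $g=u+v+h\ge2u-S$, so (8) and (16) give
$$G+\zeta h\ge10S^2-2uS+4u^2+4uSga/b>(10.6+4ga/b)\,uS.$$
The last step holds because $12.6^2<160$. This proves Lemma C.1 and Theorem 4.1. ∎

## Appendix D. Proof of Theorem 4.2 (three or more routes)

For a periodic curve $\xi(\theta)\in\mathbb R^m$, let
$$\ell=\frac14\xi_1'\sum_{r\ge2}\xi_r^2+\frac15\sum_{r\ge2}\xi_r(\xi_r-\xi_1)+\frac2m\Big(\sum_r\xi_r\Big)^2.$$

**Lemma D.1.** *For $m\ge3$ there is a smooth periodic $\xi$ with zero mean, $\xi_r'<1$ for all $r$, and $\oint\ell\,d\theta<0$.*

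*Proof.* Set $\xi_r=0$ for $r>3$. Since $2/m\le2/3$, it suffices to treat $m=3$.

On $[0,2]$ take $\xi=(-2\theta,\ 6+\theta,\ -6+\theta)$. Then $\ell=(\theta^2-108)/5$, with integral $-128/3$.

On $[2,6]$ take $\xi=(-w,\ w+d,\ -w)$, where $w=6-\theta$ and $d=4(3-\theta)^+$. Then $60\ell=94w^2-14wd+67d^2$, and the integral of $\ell$ is
$$\frac{94\cdot64-14\cdot22+67\cdot16}{180}=\frac{113}3.$$
The total over $[0,6]$ is $-5$.

Extend by $\xi(-\theta)=-(\xi_1,\xi_3,\xi_2)(\theta)$, which preserves $\ell$. This gives a loop through the origin. Follow it by the same loop with routes 2 and 3 exchanged. The resulting curve has zero mean, slopes at most $1$, and $\oint\ell=-20$. Mollify it and multiply it by a constant slightly below $1$. ∎

Choose a constant $D$ with $\xi_1+D>\xi_r$ for all $r\ge2$ and all $\theta$. Let $k_0,\phi_0$ be the values of (3) at $\mathbf x_s=\mathbf 1$, and set
$$x_r(t)=1+\varepsilon\big(\xi_r(\theta)+D\,1_{r=1}\big),\qquad\theta=k_0\phi_0t/\varepsilon,\qquad q_r=\phi_r-\dot x_r/k_r.$$
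Route 1 is always strictly the fastest, so $\mathbf q$ is smooth. Expanding (3),
$$\frac{q_r}{\phi_0}=1-\xi_r'+\varepsilon\Big[\frac{\xi_1-\xi_r}5-\frac2m\sum_j\xi_j+\xi_r'\,\frac{3\xi_r+\xi_1}2+A_r+B_r\xi_r'\Big]+O(\varepsilon^2),$$
where the constants $A_r,B_r$ come from $D$. Thus $\mathbf x>0$ and $\mathbf q>0$ for small $\varepsilon$.

Now $\tilde x_r=\varepsilon\xi_r$. The integrals of $\xi_r$, $\xi_r\xi_r'$ and $\xi_r^2\xi_r'$ vanish, and $\oint\xi_1\xi_r\xi_r'=-\frac12\oint\xi_1'\xi_r^2$. Hence
$$\oint\tilde{\mathbf x}^T\tilde{\mathbf q}\,d\theta=-\varepsilon^2\phi_0\oint\ell\,d\theta+O(\varepsilon^3),$$
which is positive for small $\varepsilon$. This is an active cycle. Theorem 3.2 provides the oscillating network. That network satisfies C3 and its other source satisfies C6, so by Theorem 3.1 the Balia source fails C6. ∎
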